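# Negative Weight and the Minimax Optimality of Guided Non-parametric Regression

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A parametric guide can reduce the bias of a kernel regression estimator without changing its asymptotic variance. We show that the price is negative weight, a quantity defined here for every estimator, linear or not. The setting is random design regression with normal errors and a periodic regression function of $d$ variables. Over a class defined by the roughness of the correction factor, the guided local linear estimator with Epanechnikov kernel and a regular parameter estimate is asymptotically minimax for integrated squared error. This holds with the exact constant, among all estimators whose negative weight tends to zero. For smooth guide families that have a free scale and separate points, we prove a sharp-order trade-off between bias, variance and negative weight. It implies that no order-preserving estimator beats the rate $n^{-4/(4+d)}$, even if the parametric model is correct. For uniform design, constant variance and Sobolev smoothness $s>2$, we find the minimax rate under every bound $\eta\in[0,1]$ on the negative weight, and the exact constant when $n^{-2/(4+d)}\ll\eta\ll1$.

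*Key words:* bias reduction, Epanechnikov kernel, minimax risk, negative weights, order-preserving estimators, parametric guide

## 1. Introduction

Consider estimating $m(x)=E(Y\mid X=x)$ from $n$ independent pairs $(X_i,Y_i)$ with a $d$-dimensional predictor. Glad (1998) proposed fitting a parametric function $g(x,\hat\beta)$, smoothing the ratios $Y_i/g(X_i,\hat\beta)$, and multiplying back by the guide. For the local linear smoother, the leading variance term is unchanged, while $m''$ in the bias is replaced by $g\,(m/g)''$. The bias can thus be reduced, apparently for nothing. Is something other than variance being spent? If so, could another construction do better at the same expense?

A local average is *order-preserving*: raising a response never lowers the fit. Higher order kernels give up this property. If the weights of a linear estimator sum to one and the negative ones sum to $-\eta$, the fit can leave the range of the responses by $\eta$ times the length of that range. We extend this total negative weight to arbitrary estimators and treat it as a budget. For periodic $m$ and normal errors, we obtain three results.

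1. Under regularity conditions on the guide, Glad's formula for the minimum mean integrated squared error (mise) is a minimax lower bound for *all* estimators with vanishing negative weight. Her estimator attains it (theorem 1). In particular, the Epanechnikov kernel is optimal among all order-preserving procedures, however non-linear.

2. For smooth parametric families that have a free scale and separate points, small bias $b$ and negative weight $\eta$ force a variance of order at least $n^{-1}(b+\eta)^{-d/2}$. The guided estimator attains the resulting minimax rate (theorem 2).

3. For uniform design, constant variance and $s>2$ derivatives, the minimax rate passes continuously from $n^{-4/(4+d)}$ to $n^{-2s/(2s+d)}$ as the budget grows from $n^{-2/(4+d)}$ to a constant. Strictly between these ends we find the exact constant. It is attained by an Epanechnikov smoother with a non-parametric guide (theorem 3).

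Guided estimation goes back to Hjort & Glad (1995). Later work by Martins-Filho *et al.* (2008), Fan *et al.* (2009) and Lee *et al.* (2020) optimizes the form of the correction or the fit of the guide, within particular classes of estimators. Non-parametric guides appear in Jones *et al.* (1995) and Hengartner *et al.* (2009). The idea of allowing a little negative weight in exchange for less bias appears in Ben-Michael *et al.* (2021).

The known optimality properties of the Epanechnikov kernel concern non-negative kernels (Epanechnikov, 1969), or linear estimators at a point (Sacks & Ylvisaker, 1981; Fan, 1993). Exact constants over all estimators, without a constraint on the weights, are due to Pinsker (1980); see Efromovich (1996) for random design. Lower bounds for the bias–variance trade-off are given by Low (1995) and Derumigny & Schmidt-Hieber (2023). Deterministic analogues of our barrier are the saturation of positive linear operators (Korovkin, 1960) and of monotone difference schemes (Harten *et al.*, 1976). We know of no earlier minimax theory for non-linear estimators under a bound on negative weight.

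Section 2 defines negative weight and gives the tools for the lower bounds. Sections 3 and 4 treat parametric guides, and section 5 non-parametric ones. Examples and limitations follow in section 6.

## 2. The negative weight of a general estimator

The following is assumed throughout.

**Condition 1**

(a) The $X_i$ have a continuous positive density $f$ on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$.

(b) $Y_i=m(X_i)+\sigma(X_i)\varepsilon_i$, where $\sigma$ is continuous and positive, and the $\varepsilon_i$ are independent standard normal variables, independent of the design.

Put $v=\sigma^2/f$ and $\bar v=\int v$. We write $\|\cdot\|$ for the $L_2$ norm, $|t-x|$ for distance on $\mathbb T$, $\Delta$ for the Laplacian and $z_\pm=\max(\pm z,0)$. Positive constants $c,C$ do not depend on $n$, $h$, $\eta$ or $m$.

For an estimator $\hat m$ with finite risk, define the effective weights and the *negative weight* by

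$$
w_i(x)=\frac{E\{\hat m(x)\varepsilon_i\mid X_1,\dots,X_n\}}{\sigma(X_i)},\qquad N(\hat m,m)=\int E\sum_{i=1}^n w_i(x)_-\,dx .
$$

The $w_i$ are sensitivities of the kind used by Ye (1998). For a linear estimator they are the ordinary weights. If $\hat m(x)$ is non-decreasing in each $Y_i$, then $w_i\ge0$ and $N=0$. For a class $\mathcal F$, let

$$
R_n(\mathcal F,\eta)=\inf\Big\{\sup_{m\in\mathcal F}E\|\hat m-m\|^2:\ \sup_{m\in\mathcal F}N(\hat m,m)\le\eta\Big\}.
$$

The infimum is over all estimators, including those that use $f$ and $\sigma$.

Define the mean weight function $w_m(x,t)=f(t)\sum_iE\{w_i(x)\mid X_i=t\}$. It satisfies

$$
\int w_m(x,t)\phi(t)\,dt=E\sum_iw_i(x)\phi(X_i)=E\Big\{\hat m(x)\sum_i\frac{\varepsilon_i\phi(X_i)}{\sigma(X_i)}\Big\}. \tag{1}
$$

The first lemma is a form of the van Trees argument (Gill & Levit, 1995) that keeps track of this function.

**Lemma 1**

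(a) We have $\operatorname{var}\hat m(x)\ge n^{-1}\int w_m(x,t)^2v(t)\,dt$ and $\iint (w_m)_-\le N(\hat m,m)$.

(b) Let $m_\theta$ be a smooth finite-dimensional family, with mean weights $w_\theta$ and bias $b_\theta$. Let $\pi$ be a smooth, compactly supported prior with finite Fisher information. For a smooth vector field $u(\theta)$, put $\phi_\theta=u^{\mathrm T}\partial_\theta m_\theta$ and $I(u)=\int\{\operatorname{div}(\pi u)\}^2/\pi$. At every $x$ with finite Bayes risk,

$$
\Big[E_\pi\Big\{\int w_\theta(x,t)\phi_\theta(t)\,dt-\phi_\theta(x)\Big\}\Big]^2\le I(u)\,E_\pi b_\theta(x)^2 .
$$

*Proof.* The last sum in (1) has mean zero and variance $n\int\phi^2/v$. The Cauchy–Schwarz inequality with $\phi=w_m(x,\cdot)v$, truncated if necessary, gives the variance bound. Taking for $\phi$ the indicator of $\{w_m(x,\cdot)<0\}$ gives the second claim.

For (b), let $p_\theta$ be the density of the data. For each value of the data, the $\theta$-integral of $\operatorname{div}[\{\hat m(x)-m_\theta(x)\}p_\theta\pi u]$ vanishes. The derivative of $\log p_\theta$ along $u$ is the last sum in (1), with $\phi=\phi_\theta$. Expanding the divergence and integrating over the data shows that the expectation in square brackets equals $-E_\pi\{b_\theta(x)\operatorname{div}(\pi u)/\pi\}$. Now apply the Cauchy–Schwarz inequality. ∎

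When $m_\theta$ is affine in $\theta$ and $u$ is constant, part (b) involves only $w=E_\pi w_\theta$. By Jensen's inequality, $w$ also obeys the averaged form of (a). The problem then reduces to one about linear weights. To lose nothing in the constant, we use nearly normal priors, in the spirit of Belitser & Levit (1995).

**Lemma 2**

Let $0<\delta<1$. If $\lambda_1,\dots,\lambda_k>0$ have sum at most $1-\delta$, and $\max\lambda_j$ is below a threshold depending only on $\delta$, then there is a smooth prior on the unit ball of $\mathbb R^k$ with $I(u)\le(1+\delta)\sum u_j^2/\lambda_j$ for all constant $u$.

*Proof.* Let $\gamma$ be the centred normal density with independent coordinates of variances $\lambda_j$. Take $\pi\propto\zeta(|\theta|^2)^2\gamma$, where $\zeta$ is smooth, $0\le\zeta\le1$, $\zeta=1$ on $[0,1-\delta/2]$ and $\zeta=0$ on $[1,\infty)$. Under $\gamma$ we have $\operatorname{var}|\theta|^2\le2\max\lambda_j$, so the normalizing constant tends to one with $\max\lambda_j\to0$. Also $I(u)^{1/2}=2\|\partial_u\sqrt\pi\|$, and

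$$
2\|\partial_u(\zeta\sqrt\gamma)\|\le\Big(\sum u_j^2/\lambda_j\Big)^{1/2}\big(1+4\sup|\zeta'|\max\lambda_j\big).\qquad∎
$$

Let $K(t)=k_0(1-|t|^2)_+$ be the Epanechnikov density on $\mathbb R^d$, and $K_h(t)=h^{-d}K(t/h)$. Then $\int|t|^2K=d/(d+4)$ and $\|K\|^2=4k_0/(d+4)$. We always write

$$
a=\frac{h^2}{2(d+4)} .
$$

Green's formula for spherical means, together with the positivity of the Green function of a ball, gives

$$
K_h*r-r=a\,\Phi_h*\Delta r \tag{2}
$$

for a radial probability density $\Phi$ supported in the unit ball. The factor $a$ is identified by taking $r(t)=|t|^2$.

**Lemma 3**

For $w\in L_2(\mathbb T)$, $x\in\mathbb T$ and $h<1/2$, put

$$
e=1-\int w,\qquad y=\frac1{2da}\int w_+(t)\min(|t-x|^2,h^2)\,dt .
$$

Then

$$
\int_{|t-x|\le h}w^2\ge\|K_h\|^2\Big\{1+\frac d2(1-y)-\frac{d+4}2e\Big\}.
$$

If moreover $A\min(|t-x|^2,h^2)/(2d)\le D(t)\le M$ with $A\ge0$, then $\int wD\ge Aay-M\int w_-$.

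*Proof.* The first integral is at least $2\int w_+(t)K_h(t-x)\,dt-\|K_h\|^2$. We have $K_h(t-x)=k_0h^{-d}\{1-\min(|t-x|^2,h^2)/h^2\}$ and $\int w_+\ge1-e$, which gives the first claim. The second follows from $w=w_+-w_-$. ∎

## 3. The estimator with a parametric guide

Let $S_i(x)$ be the local linear weights with kernel $K_h$. If they are undefined at $x$, or one of them is negative, set them all to zero. Thus we always have

$$
S_i\ge0,\qquad \sum S_i\le1,\qquad \sum S_i(X_i-x)=0 .
$$

**Lemma 4**

Put $\tau=\sup_{|t-x|\le h}|f(t)-f(x)|+\{\log n/(nh^d)\}^{1/2}$. If $h$ and $\tau$ are small enough, then for every $r$ with $\Delta r\in L_2$,

$$
E\Big\|\sum S_i\,r(X_i)-K_h*r\Big\|^2\le C\tau^2h^4\|\Delta r\|^2+Cn^{-9}\|r\|^2 .
$$

Furthermore,

$$
\int E\sum S_i^2\sigma^2(X_i)\,dx\le(1+C\tau)\frac{\bar v\|K\|^2}{nh^d},\qquad E\Big(\sum S_i^2\Big)^2\le\frac C{(nh^d)^2}.
$$

*Proof.* Consider the kernel-weighted empirical moments of $(X_i-x)/h$ of order at most two. By Bernstein's inequality, they are within $C\tau$ of $f(x)$ times the corresponding moments of $K$, except with probability $n^{-10}$. This also holds conditionally on any single $X_i$. On the good event, $\sum S_i=1$ and

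$$
S_i=\frac{K_h(X_i-x)}{nf(X_i)}\{1+O(\tau)\}.
$$

The last two bounds follow, since $\sum S_i^2\le1$ on the bad event.

Let $q(x,t)=r(t)-r(x)-\nabla r(x)^{\mathrm T}(t-x)$. Parseval's identity gives $\iint K_h(t-x)q^2\,dt\,dx\le Ch^4\|\Delta r\|^2$. On the good event,

$$
\sum S_ir(X_i)-r(x)=T+O(\tau)T',\qquad T=\sum\frac{K_h(X_i-x)q(x,X_i)}{nf(X_i)},
$$

where $T'$ is the same sum with $|q|$. Here $ET=K_h*r-r$. The integrals of $\operatorname{var}T$ and $ET'^2$ are at most $Ch^4\|\Delta r\|^2/(nh^d)$ and $Ch^4\|\Delta r\|^2$, respectively. On the bad event, use $\{\sum S_ir(X_i)\}^2\le\sum r(X_i)^2$. ∎

The guided estimator of Glad (1998) is $\hat m=\hat m_{\hat\beta}$, where

$$
\hat m_\beta(x)=\sum_{i=1}^nS_i(x)\,Y_i\,\frac{g(x,\beta)}{g(X_i,\beta)}. \tag{3}
$$

**Condition 2**

(a) The set $\mathcal B$ is compact and convex, and $g$ is positive and smooth on a neighbourhood of $\mathbb T\times\mathcal B$. The number $L_0$ strictly exceeds the maxima of $g$ and $|\nabla_xg|$ on $\mathbb T\times\mathcal B$.

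(b) There is a $\mathcal B$-valued functional $\beta_0(m)$, continuous in the supremum norm, with $\beta_0(g(\cdot,\beta))=\beta$.

(c) The estimator $\hat\beta$ lies in $\mathcal B$, and $E|\hat\beta-\beta_0(m)|^4\le Cn^{-2}$ uniformly over $|m|\le L_0$.

Thus $\beta_0$ is a least false parameter. Parts (b) and (c) hold, for example, for least squares in an identifiable linear family, followed by projection onto $\mathcal B$. A fixed guide corresponds to a one-point set $\mathcal B$.

Write $g_0=g(\cdot,\beta_0(m))$ and $r=m/g_0$. For $L>0$ consider the class

$$
\mathcal F=\Big\{m:\ |m|\le L_0,\ |\nabla m|\le L_0,\ \int(g_0\,\Delta r)^2\le L^2\Big\}.
$$

The integral is Glad's roughness functional $R_{\rm new}$.

**Theorem 1**

Assume conditions 1 and 2. Let $h$ minimize

$$
B+V,\qquad B=L^2a^2,\qquad V=\frac{\bar v\|K\|^2}{nh^d},
$$

and let $M_n$ be the minimum value.

(a) Uniformly over $\mathcal F$, the guided estimator has mise at most $\{1+o(1)\}M_n$ and negative weight at most $Cn^{-2/(4+d)}$. With a fixed guide it is order-preserving.

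(b) For every sequence $\eta_n\to0$, we have $R_n(\mathcal F,\eta_n)\ge\{1-o(1)\}M_n$.

*Proof.* We begin with (a). By (2), $\|g_0(K_h*r-r)\|\le(1+Ch)aL$. Since $g_0(x)/g_0(X_i)=1+O(h)$ when $S_i\ne0$, lemma 4 shows that $\hat m_{\beta_0}$ has mise at most $\{1+o(1)\}(B+V)$.

Put $Z=\hat m_{\hat\beta}-\hat m_{\beta_0}$. Expanding $\partial_\beta\{g(x,\beta)/g(t,\beta)\}$ around $t=x$ gives

$$
|Z(x)|\le C|\hat\beta-\beta_0|\Big\{\Big|\sum S_iY_i(X_i-x)\Big|+h^2\sum S_i|Y_i|\Big\}.
$$

Because $\sum S_i(X_i-x)=0$, we have $|\sum S_im(X_i)(X_i-x)|\le L_0h^2$. The noise part of the same sum has fourth moment at most $Ch^4(nh^d)^{-2}$, and $\sum S_i|Y_i|$ has bounded fourth moment. Hence, for a small constant $h_0$ and all $h\in[n^{-1/(d+2)},h_0]$,

$$
EZ(x)^2\le Ch^4/n . \tag{4}
$$

This is negligible compared with $M_n$.

The effective weights of $\hat m_{\beta_0}$ are non-negative. By Bessel's inequality, conditionally on the design, the absolute effective weights of $Z$ have a sum whose expectation is at most $C\{nEZ(x)^2\}^{1/2}$. Therefore, for the same range of $h$,

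$$
N(\hat m,m)\le Ch^2 . \tag{5}
$$

This proves (a), since the minimizing $h$ is of order $n^{-1/(4+d)}$.

For (b), fix a small $\delta>0$. Let $\chi$ be smooth, with $0\le\chi\le1$ and support inside the open unit cube. Let it equal one on a neighbourhood of a closed cube $J$ of volume $1-\delta$. Let $\mathcal S$ be the set of $\omega\in2\pi\mathbb Z^d$ with $\Omega\le|\omega|\le(1+\delta)\Omega$, and let $k$ be its size. Take a real orthonormal basis $\psi_1,\dots,\psi_k$ of the trigonometric polynomials with these frequencies. Then

$$
k^{-1}\sum_j\psi_j(z)\psi_j(z')=\Gamma(z'-z),\qquad \Gamma(z)=k^{-1}\sum_{\omega\in\mathcal S}\cos\omega^{\mathrm T}z .
$$

Fix $\Omega$ so large that the following hold:

- lemma 2 applies with $\lambda_j=(1-\delta)/k$;
- $\|\Delta(\chi\psi)\|\le(1+\delta)^3\Omega^2\|\psi\|$ for $\psi$ in the span of the $\psi_j$;
- $\mathcal S$ contains two lattice neighbours in each coordinate direction.

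The last property makes $\Gamma<1$ off $\mathbb Z^d$. By the symmetries of $\mathcal S$, $1-\Gamma(z)\ge\Omega^2|z|^2/(2d)-O(|z|^4)$. Compactness then gives, for all small $\epsilon$, all $z\in J$ and all $z'$,

$$
(1-\delta)\Omega^2\frac{\min(|z'-z|^2,\epsilon^2)}{2d}\le1-\chi(z')\Gamma(z'-z)\le2 . \tag{6}
$$

Divide $\mathbb T$ into cubes $Q$ with corners $t_Q$ and side $\ell$. Choose $\ell\to0$ so that $h/\ell\to0$ and $\eta_n=o(h^2/\ell^2)$. For a fixed $\beta^*\in\mathcal B$, set

$$
m_\theta=g(\cdot,\beta^*)+\ell\theta_0+p_\theta,\qquad p_\theta(t)=\sum_Q\gamma_Q\sum_j\theta_{Qj}(\chi\psi_j)\Big(\frac{t-t_Q}\ell\Big),
$$

where $\gamma_Q=(1+\delta)^{-4}L(\ell/\Omega)^2\{v(t_Q)/\bar v\}^{1/2}$. Give each vector $\theta_Q$ the prior of lemma 2, and $\theta_0$ a fixed smooth prior on $[-1,1]$ with finite Fisher information, all independently.

On the support of the prior, $\|\Delta p_\theta\|\le(1+\delta)^{-1}L+o(1)$, and $m_\theta\to g(\cdot,\beta^*)$ uniformly together with first derivatives. Hence $\beta_0(m_\theta)\to\beta^*$ and $g_0\Delta(m_\theta/g_0)-\Delta p_\theta\to0$ uniformly. So $m_\theta\in\mathcal F$ for large $n$.

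Take an estimator with negative weight at most $\eta_n$ and maximal risk $R$. We may suppose $R\le2M_n$. Let $w=E_\pi w_\theta$, and let $e(x)$ and $y(x)$ be the quantities of lemma 3 for $w(x,\cdot)$. Lemma 1(b) in the direction $\theta_0$ gives

$$
\|e\|\le CR^{1/2}/\ell=o(h^2/\ell^2).
$$

Next let $x=t_Q+\ell z$ with $z\in J$, and take the direction $u_{Qj}=\psi_j(z)/k$ in the block $\theta_Q$. Then $I(u)\le(1+\delta)/(1-\delta)$ and $\phi=\gamma_Q(1-D)$, where $D$ is the rescaled middle term of (6). Lemmas 1(b) and 3 yield

$$
E_\pi b_\theta(x)^2\ge(1-2\delta)\gamma_Q^2\Big\{(1-\delta)\frac{\Omega^2}{\ell^2}\,a\,y(x)-2\int w(x,t)_-\,dt+e(x)\Big\}_+^2 .
$$

Lemmas 1(a) and 3 yield, for large $n$,

$$
E_\pi\operatorname{var}\hat m(x)\ge(1-\delta)\frac{v(t_Q)}{\bar v}V\Big\{1+\frac d2(1-y(x))-\frac{d+4}2e(x)\Big\}_+ .
$$

Integrate over these $x$, and apply Jensen's inequality for the probability density proportional to $v(t_Q)$. If $\bar y$ is the corresponding average of $y$, then

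$$
R\ge\{1-O(\delta)\}\Big[B\{(1-\delta)\bar y-o(1)\}_+^2+V\Big\{1+\frac d2(1-\bar y)-o(1)\Big\}_+\Big].
$$

In particular $\bar y$ is bounded. At the minimizing bandwidth $4B=dV$, so that

$$
B\bar y^2+V\{1+\tfrac d2(1-\bar y)\}=B+V+B(\bar y-1)^2\ge M_n .
$$

Let $n\to\infty$ and then $\delta\to0$. ∎

*Remark 1.* With a constant guide, theorem 1 says that the local linear Epanechnikov estimator, modified as above, is asymptotically minimax among all order-preserving estimators. For $d=1$, we have $M_n\approx0.436\,L^{2/5}(\bar v/n)^{4/5}$. Pinsker's unrestricted constant is $0.399$. By (b), no part of this gap can be closed with vanishing negative weight.

## 4. The cost of estimating the guide

By (5), the estimated guide costs negative weight of order at most $h^2$. We now show that this order is needed, even when the guide family $\mathcal G=\{g(\cdot,\beta):\beta\in\mathcal B\}$ contains the truth.

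**Condition 3**

There is an interior point $\beta^*$ of $\mathcal B$ with the following properties.

(a) The scale is free: $u_1(\beta)^{\mathrm T}\partial_\beta g=g$ near $\beta^*$, for some smooth vector field $u_1$.

(b) The family separates points: $F(t)=\partial_\beta\log g(t,\beta^*)$ is one-to-one on $\mathbb T$, and its derivative has rank $d$ everywhere.

**Theorem 2**

Assume conditions 1, 2(a) and 3. There are $b_0,c>0$ with the following property. If an estimator has integrated squared bias at most $b^2\le b_0^2$ and negative weight at most $\eta$ throughout $\mathcal G$, then

$$
\sup_{m\in\mathcal G}\int\operatorname{var}\hat m(x)\,dx\ \ge\ \frac c{n\,(b+\eta)^{d/2}}. \tag{7}
$$

Consequently, for large $n$ and $0\le\eta\le1$,

$$
R_n(\mathcal G,\eta)\ge c\min\{n^{-4/(4+d)},\ n^{-1}\eta^{-d/2}\}. \tag{8}
$$

Under the whole of condition 2, this order is attained. For $\eta\ge Cn^{-2/(4+d)}$ it is attained by the guided estimator with $h\asymp\eta^{1/2}$, and otherwise by the unguided one.

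*Proof.* Let $x^*$ maximize $|F|$, and put $u^*=|F(x^*)|^2u_1(\beta^*)-F(x^*)$. Since $u_1(\beta^*)^{\mathrm T}F=1$,

$$
u^{*\mathrm T}F(t)=|F(x^*)|^2-F(x^*)^{\mathrm T}F(t)\ge\tfrac12|F(t)-F(x^*)|^2\ge c|t-x^*|^2,
$$

and the left side vanishes at $t=x^*$.

Consider the matrix whose rows are $\partial_\beta\log g(x,\beta)$ and its $d$ derivatives in $x$. By condition 3 it has rank $d+1$ near $(x^*,\beta^*)$, and at that point it annihilates $u^*$. Let $u(x,\beta)$ be the orthogonal projection of $u^*$ onto its null space. This is smooth in $(x,\beta)$.

The function $t\mapsto u(x,\beta)^{\mathrm T}\partial_\beta\log g(t,\beta)$ vanishes at $x$ together with its gradient, and it is $C^2$-close to $u^{*\mathrm T}F$. Hence, for $x$ in a fixed neighbourhood $U$ of $x^*$ and $\beta$ near $\beta^*$, the function $\phi_\beta=u(x,\beta)^{\mathrm T}\partial_\beta g(\cdot,\beta)$ satisfies

$$
\phi_\beta(x)=0,\qquad c|t-x|^2\le\phi_\beta(t)\le C .
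$$

Fix a smooth prior near $\beta^*$ with finite Fisher information. Let $V_0$ be the left side of (7), which we may assume finite. By Markov's inequality, some $x\in U$ has

$$
E_\pi b_\beta(x)^2\le Cb^2,\qquad E_\pi\int w_\beta(x,t)_-\,dt\le C\eta,\qquad E_\pi\operatorname{var}\hat m(x)\le CV_0 .
$$

Put $\bar w(t)=E_\pi|w_\beta(x,t)|$. Lemma 1(b) with the field $u(x,\cdot)$ gives

$$
c\int\bar w(t)|t-x|^2\,dt\le E_\pi\int w_\beta\phi_\beta+2E_\pi\int(w_\beta)_-\phi_\beta\le C(b+\eta).
$$

With the field $u_1$, it gives $E_\pi\int w_\beta\,g\ge\min g-Cb$. Thus $\int\bar w\ge c$ if $b_0$ is small.

It follows that $\bar w$ has mass at least $c/2$ within distance $C(b+\eta)^{1/2}$ of $x$. By the Cauchy–Schwarz inequality, $\int\bar w^2\ge c(b+\eta)^{-d/2}$. Lemma 1(a) now gives (7).

If the maximal risk is $R\le b_0^2$, take $b=R^{1/2}$ and use $V_0\le R$ to obtain (8).

For the upper bound, note that $r\equiv1$ when $m\in\mathcal G$. Lemma 4 and (4) bound the risk of the guided estimator by $C/(nh^d)$. By (5), its negative weight is at most $\eta$ when $h$ is a small multiple of $\eta^{1/2}$. For smaller $\eta$, use the unguided estimator with $h=n^{-1/(4+d)}$, together with (2) and lemma 4. ∎

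*Remark 2.* The constant in (8) does not involve $L$, and $\mathcal G\subset\mathcal F$. The constant in theorem 1 tends to zero with $L$. So, for a family satisfying condition 3 and small $L$, no order-preserving estimator can match the estimator with an estimated guide.

## 5. The estimator with a non-parametric guide

In this section $f\equiv1$, $\sigma$ is constant and $s>2$. Let $m_\omega$, $\omega\in2\pi\mathbb Z^d$, be the Fourier coefficients of $m$, and consider

$$
\mathcal W_s=\Big\{m:\ \Big|\int m\Big|\le L,\ \sum_\omega|\omega|^{2s}|m_\omega|^2\le L^2\Big\}.
$$

For an even function or measure $G$, write $\check G(\omega)=\int\cos(\omega^{\mathrm T}t)\,G(dt)$.

Let $\tilde m=\sum S_iY_i$ be the unguided estimator. For an even signed measure $\nu$ on $\mathbb T$, put

$$
\hat m_\nu(x)=\tilde m(x)+\int\{\tilde m(x+t)-\tilde m(x)\}\,\nu(dt). \tag{9}
$$

This is a guided estimator in additive form. Indeed $\hat m_\nu=\tilde m+\hat g-K_h*\hat g$, where the guide $\hat g$ is $\tilde m$ filtered by $\{\check\nu(\omega)-\check\nu(0)\}/\{1-\check K(h\omega)\}$ at the frequencies $\omega\ne0$. When the total variation of $\nu$ tends to zero, the correction leaves the leading variance term unchanged.

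The minimax constant comes from an inequality of Landau–Kolmogorov type. Let $\mathcal D$ be the set of smooth, even, non-negative functions $D$ on $\mathbb R^d$ that vanish at the origin and are constant outside a compact set. Each has a representation

$$
D(t)=\int(1-\cos\omega^{\mathrm T}t)\rho(\omega)\,d\omega
$$

with $\rho$ an even Schwartz function. Put $[D]=\int|\omega|^s|\rho|$. Let $\kappa=\kappa(s,d)$ be the smallest constant such that

$$
\Delta D(0)\le\sup D+\kappa[D]\qquad\text{for all }D\in\mathcal D. \tag{10}
$$

**Theorem 3**

Assume condition 1 with uniform design and constant variance, and let $s>2$.

(a) For large $n$, uniformly in $0\le\eta\le1$,

$$
R_n(\mathcal W_s,\eta)\asymp\min\Big\{n^{-4/(4+d)},\ \eta^{-(s-2)d/(2s+d)}\,n^{-2s/(2s+d)}\Big\}.
$$

(b) We have $0<\kappa<\infty$. If $\eta\to0$ and $\eta\,n^{2/(4+d)}\to\infty$, then

$$
R_n(\mathcal W_s,\eta)=\{1+o(1)\}\min_{h>0}\Big\{\kappa^2L^2a^s\eta^{2-s}+\frac{\sigma^2\|K\|^2}{nh^d}\Big\}.
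$$

In both parts, the upper bound is attained by estimators of the form (9) whose negative weights total at most $\eta$ for every sample and every $x$.

(c) If $d=1$ and $s\ge3$, then

$$
\kappa=\frac2s\Big(\frac{s-2}{2s}\Big)^{(s-2)/2}.
$$

*Proof.* We prove (a) and (b) here, and (c) in section 5.1.

*Two preliminary facts.* For a finite sum $D(t)=\sum\rho_j(1-\cos\omega_j^{\mathrm T}t)$, put $[D]=\sum|\rho_j||\omega_j|^s$. Let $D$ be such a sum or a member of $\mathcal D$, with $[D]\le1$ and $\mu=\sup|D|$. Split $D$ by a smooth frequency cut-off at radius $\xi$. The low part is a convolution of $D$, and the high part is controlled by $[D]$. With $\alpha=\min(1,s-2)$, this gives

$$
|\nabla^2D|\le C(\xi^2\mu+\xi^{2-s}),\qquad|\nabla^2D(t)-\nabla^2D(0)|\le C(1+\mu)|t|^\alpha, \tag{11}
$$

where $\xi=1$ is used for the second bound.Next, let $\varphi$ be smooth, even, compactly supported and positive definite, with $0\le\varphi\le\varphi(0)=1$. For a finite sum $D$, the tapered function $\varphi(\cdot/M)D$ has the same Laplacian at the origin, and

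$$
\limsup_{M\to\infty}\,[\varphi(\cdot/M)D]\le[D]. \tag{12}
$$

This is because tapering convolves the spectrum with an approximate identity. The first bound in (11) with small $\xi$ shows $\kappa<\infty$. Tapering $1-\cos\omega^{\mathrm T}t$ with $|\omega|$ large shows $\kappa>0$.

We also fix a radial $D_0\in\mathcal D$ with $D_0(t)\ge\min(1,|t|^2)$. Let $B$ and $V$ be the two terms in (b) at the minimizing $h$, and put $H=(a/\eta)^{1/2}$. Then

$$
2sB=dV,\qquad B=(\kappa L\eta H^s)^2,\qquad aH^{s-2}=\eta H^s .
$$

Under the assumptions of (b), $H\to0$ and $h/H\to0$.

*The lower bound in (b).* Fix $\delta>0$. Choose $D\in\mathcal D$ with $[D]=1$ and $\kappa'=\Delta D(0)-\sup D>\kappa-\delta>0$. By averaging over rotations and adding a small multiple of $D_0$, we may take $D$ radial with $D\ge c\min(1,|t|^2)$. The dilations $\lambda^sD(t/\lambda)$ preserve $[D]$. After optimizing over $\lambda$, we therefore have

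$$
\Delta D(0)=\tfrac s2\kappa',\qquad \sup D=(\tfrac s2-1)\kappa'.
$$

For large $n$, $D_H(t)=H^sD(t/H)$ is a function on $\mathbb T$. By Poisson summation,

$$
D_H(t)=\sum_{\omega\ne0}\rho_\omega(1-\cos\omega^{\mathrm T}t),\qquad\rho_\omega=H^s(2\pi H)^d\rho(H\omega).
$$

The numbers $|\rho_\omega||\omega|^s$ have sum tending to one and maximum tending to zero. Keeping finitely many terms changes $D_H$ by an arbitrarily small multiple of $|t|^2$. We may thus assume that the sum is finite, and that

$$
(1-\delta)H^{s-2}\Delta D(0)\frac{\min(|t|^2,h^2)}{2d}\le D_H(t)\le(1+\delta)H^s\sup D. \tag{13}
$$

Let $\psi_\omega$ be the real Fourier basis, with a cosine and a sine for each pair $\pm\omega$. Put

$$
m_\theta=L\theta_0+L\sum\theta_\omega|\omega|^{-s}\psi_\omega .
$$

Use the prior of lemma 2 for $(\theta_\omega)$, with $\lambda_\omega$ proportional to $|\rho_\omega||\omega|^s$ and of total $1-\delta$. Give $\theta_0$ an independent prior as before. Then $m_\theta\in\mathcal W_s$.

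Take an estimator with negative weight at most $\eta$ and maximal risk $R\le2(B+V)$. Define $w$, $e$ and $y$ as in the proof of theorem 1. The direction $\theta_0$ gives $\|e\|\le CR^{1/2}$.

At a point $x$, take $u_\omega=\rho_\omega|\omega|^s\psi_\omega(x)/L$. Then $I(u)\le\{1+O(\delta)\}L^{-2}$ and $\phi(t)=\bar\rho-D_H(t-x)$, where $\bar\rho=\sum\rho_\omega=O(H^s)$. By lemma 1(b),

$$
E_\pi b_\theta(x)^2\ge\{1-O(\delta)\}L^2\Big\{\int w(x,t)D_H(t-x)\,dt+\bar\rho\,e(x)\Big\}^2 .
$$

Here $\|\bar\rho\,e\|=o(R^{1/2})$. Apply lemma 3 with (13), add the variance bound, and use Jensen's inequality in $x$. As before, $\bar y=\int y$ is bounded, and

$$
R\ge B\{1+\tfrac s2(\bar y-1)\}_+^2+V\{1+\tfrac d2(1-\bar y)\}-\{O(\delta)+o(1)\}(B+V).
$$

Since $z_+^2\ge2z-1$ and $2sB=dV$, the first two terms total at least $B+V$. Let $\delta\to0$.

*The upper bound in (b).* We claim that for each $\delta>0$ there is $\Lambda\ge1$ with the following property. For all small $\eta$ and all $h<1/2$, some even $\nu$ has $\nu_-(\mathbb T)\le\eta$, $\nu_+(\mathbb T)\le\Lambda\eta$ and

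$$
|1-\check W(\omega)|\le(\kappa+\delta)\eta H^s|\omega|^s\quad\text{for all }\omega\in2\pi\mathbb Z^d, \tag{14}
$$

where $W=\{1-\nu(\mathbb T)\}K_h+\nu*K_h$.

Let $F$ range over the finite sums on $\mathbb T$ with $[F]\le1$, and put $D=K_h*F-K_h*F(0)$. Then $[D]\le1$ and $\int WF=K_h*F(0)+\int D\,d\nu$. The pairs of positive measures with the two given mass bounds form a weakly compact convex set. By the minimax theorem for bilinear functions (Sion, 1958),

$$
\min_\nu\sup_F\int WF=\sup_F\{K_h*F(0)-\eta\sup D-\Lambda\eta\sup(-D)\}.
$$

The minimizer can be symmetrized. The choices $F=\pm|\omega|^{-s}(1-\cos\omega^{\mathrm T}t)$ give (14), provided the right side is at most $(\kappa+\delta)\eta H^s$.

Rescale $F$ to $H^{-s}F(H\,\cdot)$, and likewise $D$. Put $\epsilon=h/H=\{2(d+4)\eta\}^{1/2}$. By (2), it remains to show that

$$
\Phi_\epsilon*\Delta F(0)-\sup D-\Lambda\sup(-D)\le\kappa+\delta, \tag{15}
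$$

where now $D=K_\epsilon*F-K_\epsilon*F(0)$. If $F$ has coefficients $\rho_j$, then

$$
\Phi_\epsilon*\Delta F(0)-\Delta D(0)=\sum\rho_j|\omega_j|^2(\check\Phi-\check K)(\epsilon\omega_j).
$$

Split this sum with a smooth cut-off $\zeta$ that equals one for $|\omega|\le1$ and zero for $|\omega|\ge2$. The high part is $O(\epsilon^\alpha)$. The low part is the integral of $D$ against the function with Fourier transform $-\zeta(\omega)|\omega|^2(\check\Phi/\check K-1)(\epsilon\omega)$. That function has $L_1$ norm $O(\epsilon)$. The whole sum is therefore $O\{\epsilon^\alpha(1+\mu)\}$, with $\mu=\sup|D|$.

By (11) with small $\xi$, the left side of (15) is at most $C-\mu/2$ for small $\epsilon$. We may assume that it is positive. Then $\mu\le C$ and $\sup(-D)\le C/\Lambda$.

For $|t|\le r_0<1$, compare $D(t)/|t|^2$ with the same ratio at the point of length $r_0$ on the ray through $t$. Since $\nabla D(0)=0$, the second bound in (11) shows that they differ by at most $Cr_0^\alpha$. Hence, for all $t$,

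$$
D(t)\ge-\vartheta\min(1,|t|^2),\qquad\vartheta=C\{r_0^\alpha+(\Lambda r_0^2)^{-1}\}.
$$

Thus $\varphi(\cdot/M)D+\vartheta D_0\in\mathcal D$. By (10) and (12), $\Delta D(0)-\sup D\le\kappa+C\vartheta$. Choosing $r_0$ small, then $\Lambda$ large, and then $\eta$ small proves (15), and with it the claim.

If $\Lambda\eta\le1$, the negative weights of (9) total at most $\nu_-(\mathbb T)\le\eta$. By (14), $\|W*m-m\|\le(\kappa+\delta)L\eta H^s$ on $\mathcal W_s$.

The difference $\hat m_\nu-W*m$ is obtained from $\tilde m-K_h*m$ by an operator of norm at most $1+2(\Lambda+1)\eta$. Its noise part has conditional mean zero, and by lemma 4 contributes at most $\{1+O(\Lambda\eta)+o(1)\}V$. Its design part contributes $O(Vh^4\log n+n^{-9})=o(V)$. Letting $\delta\to0$ slowly proves (b).

*Part (a).* For $\eta\le n^{-2/(4+d)}$, the upper bound is attained by $\tilde m$ with $h=n^{-1/(4+d)}$. For larger $\eta$, use the construction above with $\delta=1$ and budget $\min(\eta,\eta_0)$, where $\eta_0$ is a small constant.

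For the lower bound, it suffices by passing to subsequences to treat three cases.

- If $\eta\,n^{2/(4+d)}$ is bounded, apply (8) to the family $\exp\{\beta_0+\sum_j(\beta_j\cos2\pi t_j+\beta_j'\sin2\pi t_j)\}$ near the constant $L/2$. It lies in $\mathcal W_s$ and satisfies condition 3.
- If $\eta\to0$ and $\eta\,n^{2/(4+d)}\to\infty$, apply (b).
- If $\eta$ stays away from zero, we need only the usual unrestricted bound. Apply lemmas 1 and 2 to a symmetric set of the $k\asymp n^{d/(2s+d)}$ lowest non-zero frequencies, with amplitude $ck^{-s/d}$. The Bayes risk at each $x$ is at least $ck^{-2s/d}(\int w\Gamma-1)^2+\sigma^2\|w\|^2/n$. Here $\Gamma$ is the average of the corresponding cosines centred at $x$, so $\|\Gamma\|^2=1/k$. The risk is therefore at least $c\min(k^{-2s/d},k/n)$. ∎

*Remark 3.* For small $\eta\ge n^{-2/(4+d)}$, the rate in (a) needs no optimization over $\nu$. With $\zeta$ as above, define $G$ by $\check G(\omega)=\zeta(H\omega)/\check K(h\omega)$, and take the guide $\hat g=G*\tilde m$. Then $\nu=-a\Phi_h*\Delta G$ has total variation $O(a/H^2)$, and

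$$
|1-\check W(\omega)|=|1-\check K(h\omega)|\,|1-\zeta(H\omega)|\le aH^{s-2}|\omega|^s .
$$

So a high order guide, with bandwidth $H$ a large multiple of $h/\sqrt\eta$, suffices.

### 5.1. The univariate constant

Inequality (10) is dual to a problem of approximating a derivative by bounded operators, of the type introduced by Stechkin (1967). The following calculation is in that tradition; see Arestov (2015) for closely related results with integer orders.

*Proof of theorem 3(c).* Tapering $\omega^{-s}(1-\cos\omega t)$, with $\omega^2=2s/(s-2)$, shows that $\kappa$ is at least the stated value.

For the converse, put $P_0(u)=u^2-c_su^s$ for $u\ge0$, with $c_s=(2/s)\pi^{2-s}$. Then $P_0'$ is concave and vanishes at $0$ and $\pi$. Let $P(u)=\sum_{j\in\mathbb Z}p_j\cos ju$, with $p_{-j}=p_j$, be the even $2\pi$-periodic function equal to $P_0$ on $[0,\pi]$.

Concavity of $P_0'$ gives $P_0(\pi+z)\le P_0(\pi-z)$ for $0\le z\le\pi$. Beyond $2\pi$ we have $P_0\le0\le P$. Also $P(u)\le u^2$. Hence

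$$
0\le u^2-P(u)\le c_s|u|^s\qquad\text{for all }u .
$$

Three integrations by parts give, for $j\ge1$,

$$
(-1)^jp_j=\frac{c_ss(s-1)(s-2)}{\pi j^3}\int_0^\pi(\pi-z)^{s-3}\sin jz\,dz .
$$

This is non-negative, because $(\pi-z)^{s-3}$ is non-increasing when $s\ge3$. Since also $p_0>0$, we get $\sum|p_j|=P(\pi)$. As $\sum p_j=P(0)=0$, the negative coefficients total $-P(\pi)/2$. For $D\in\mathcal D$ it follows that

$$
D''(0)=\int u^2\rho\le-\sum p_jD(j)+c_s[D]\le\tfrac12P(\pi)\sup D+c_s[D].
$$

Apply this to $D(\lambda\,\cdot)$ with $\lambda^2=P(\pi)/2=\pi^2(s-2)/(2s)$. The result is $\kappa\le c_s\lambda^{s-2}$, which is the stated value. ∎

## 6. Examples and limitations

### 6.1. A sinusoidal guide

Let $d=1$ and $g(x,\beta)=\beta_0+\beta_1\sin2\pi x+\beta_2\cos2\pi x$, with $\beta$ in a small ball around $(2,1,0)$. Conditions 2 and 3 hold, with projected least squares.

Suppose that the model is known to be correct. By theorem 2, every order-preserving estimator still has maximal mise of order at least $n^{-4/5}$, although there are only three parameters. This covers, for instance, local averages and local medians with any fixed tuning. The rate $n^{-1}$ requires negative weight bounded away from zero. For $n^{-2/5}\le\eta\le1$, the best rate is $n^{-1}\eta^{-1/2}$.

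Some condition such as 3(b) is necessary. In a pure scale family $\beta g(x)$ with $g>0$, least squares is order-preserving and has the parametric rate.

### 6.2. Four derivatives

For $d=1$ and $s=4$ we have $\kappa=1/8$. When $n^{-2/5}\ll\eta\ll1$, theorem 3 gives a minimax risk of approximately

$$
0.204\,(L/\eta)^{2/9}(\sigma^2/n)^{8/9}.
$$

A budget $\eta=1/\log n$ thus loses only a factor $(\log n)^{2/9}$ against the unrestricted rate. A kernel of fixed shape cannot use such a budget. Either it is non-negative and saturates at $n^{-4/5}$, or its negative weight stays bounded away from zero.

### 6.3. Limitations

We have assumed normal errors and periodicity, so boundary effects are not covered. The bandwidths use $L$, $s$ and $\bar v$, and adaptation is not treated. Theorem 3 is restricted to uniform design and constant variance. It gives only the order of the risk when $\eta=O(n^{-2/(4+d)})$ or $\eta$ is bounded away from zero. Finally, $\kappa$ is characterized by (10) for all $s>2$ and all $d$, but evaluated only for $d=1$ and $s\ge3$.
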